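# A short proof of the optimal parameter theorem for the generalized symmetric SOR method

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F10, 65F08

**Keywords:** Optimal parameters; Generalized symmetric SOR method; Augmented system; Spectral radius

**Abstract.** Chao, Zhang and Lu (2014) determined the optimal parameters of the generalized symmetric SOR (GSSOR) method for augmented systems, when the leading block and the preconditioning matrix are symmetric positive definite and the off-diagonal block has full column rank. This note gives a short, self-contained proof under the same assumptions. A factorization of the iteration matrix yields its characteristic polynomial. Following an idea of Arjevani, Shalev-Shwartz and Shamir, two quadratic factors are then evaluated at 1. A single chain of inequalities gives the sharp lower bound for the spectral radius and identifies the parameters that can attain it.

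## 1. Introduction

This note concerns the augmented linear system

$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$ symmetric positive definite and $B\in\mathbb R^{n\times m}$ of rank $m\ge1$. Incompressible flow, mixed finite elements and constrained optimization all lead to such systems; see the survey [1].

Relaxation methods for (1.1) include the SOR-like method of Golub, Wu and Yuan [2], the GSOR method of Bai, Parlett and Wang [3], and the GSSOR method of Zhang and Lu [4]. Chao, Zhang and Lu [5, Theorem 2.5] found the optimal values of the two GSSOR parameters. Their proof takes an eigenvalue relation and the convergence region from [4]. It then separates real from complex eigenvalues, changes variables, and minimizes the larger of two radical expressions by differentiation.

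Related methods have been optimized in other ways. Louka and Missirlis [6] used a geometric approach for methods with more parameters and related them to GSOR; see also Wang and Huang [7]. Hadjidimos [8,9] used the Manteuffel algorithm and showed that several optimal relaxed block methods are equivalent.

The underlying scalar problem also arises for Polyak's heavy ball method [10], where it can be solved through a piecewise formula for the spectral radius [11, Section 2.1]. The work closest to our argument is that of Arjevani, Shalev-Shwartz and Shamir [12, Lemmas 6 and 15]. They bound the largest root modulus of a monic polynomial through its value at 1, characterize equality, and use this to derive the heavy ball method. The idea of evaluating at 1 is taken from them.

Here we combine that idea with a factorization of the GSSOR iteration matrix. The minimization then reduces to the single line (2.8). It needs no convergence region, formula for the eigenvalues, case distinction or derivative. No result of the papers above is assumed.

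## 2. Optimal parameters of the GSSOR method

Fix a symmetric positive definite matrix $Q\in\mathbb R^{m\times m}$, and put $E=A^{-1}B$ and $F=Q^{-1}B^T$. After a change of sign in the second block row of (1.1), the coefficient matrix is $\operatorname{diag}(A,Q)(I-L-U)$, where

$$
L=\begin{pmatrix}0&0\\ F&0\end{pmatrix},\qquad U=\begin{pmatrix}0&-E\\ 0&I\end{pmatrix}.
$$

Let $\Omega=\operatorname{diag}(\omega I_n,\tau I_m)$. One GSSOR step consists of a forward and a backward sweep, and its iteration matrix is

$$
\mathcal H_{(\omega,\tau)}=(I-\Omega U)^{-1}(I-\Omega+\Omega L)(I-\Omega L)^{-1}(I-\Omega+\Omega U).\tag{2.1}
$$

As in [5], $\omega$ and $\tau$ are nonzero real numbers. The first inverse exists exactly when $\tau\ne1$, and we call such pairs $(\omega,\tau)$ *admissible*.

The matrix $FE=Q^{-1}B^TA^{-1}B$ is similar to the symmetric positive definite matrix $Q^{-1/2}B^TA^{-1}BQ^{-1/2}$. Its eigenvalues $\mu_1,\dots,\mu_m$ are therefore positive. We write $\mu_{\min}$ and $\mu_{\max}$ for the extreme ones, and $\rho(\cdot)$ for the spectral radius.

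The following lemma is a determinant form of the eigenvalue relation in [4].

**Lemma 2.1.** *For an admissible pair $(\omega,\tau)$, set*

$$
\theta=\omega(2-\omega),\qquad \gamma=\frac{\tau(2-\tau)}{1-\tau},\qquad p_\mu(\lambda)=(\lambda-1)(\lambda-1+\theta)+\theta\gamma\mu\lambda.\tag{2.2}
$$

*Then*

$$
\det(\lambda I-\mathcal H_{(\omega,\tau)})=(\lambda-1+\theta)^{n-m}\prod_{j=1}^m p_{\mu_j}(\lambda).\tag{2.3}
$$

**Proof.** The matrices

$$
X(t)=\begin{pmatrix}(1-t)I&-tE\\ 0&I\end{pmatrix},\qquad Y(t)=\begin{pmatrix}I&0\\ tF&I\end{pmatrix}
$$

satisfy $X(\omega)^2=X(\theta)$ and $Y(t)Y(t')=Y(t+t')$. Comparing blocks gives

$$
\begin{aligned}
I-\Omega+\Omega U&=X(\omega), & I-\Omega L&=Y(-\tau),\\
I-\Omega+\Omega L&=(I-\Omega)\,Y\!\left(\tfrac{\tau}{1-\tau}\right),\qquad & I-\Omega&=(I-\Omega U)X(\omega).
\end{aligned}
$$

Since $\frac{\tau}{1-\tau}+\tau=\gamma$, substitution in (2.1) yields

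$$
\mathcal H_{(\omega,\tau)}=X(\omega)Y(\gamma)X(\omega).\tag{2.4}
$$

A cyclic shift of square factors preserves the characteristic polynomial, so we may replace this matrix by $Y(\gamma)X(\theta)$. As $\det Y(\gamma)=1$,

$$
\det(\lambda I-\mathcal H_{(\omega,\tau)})=\det\bigl(\lambda Y(-\gamma)-X(\theta)\bigr)=\det\begin{pmatrix}(\lambda-1+\theta)I&\theta E\\ -\gamma\lambda F&(\lambda-1)I\end{pmatrix}.
$$

For $\lambda\ne1-\theta$, taking the Schur complement of the leading block turns this into

$$
(\lambda-1+\theta)^{n-m}\det\bigl((\lambda-1)(\lambda-1+\theta)I+\theta\gamma\lambda FE\bigr),
$$

which is the right side of (2.3). Both sides of (2.3) are polynomials, so they agree for every $\lambda$. $\square$

**Theorem 2.2** (Chao, Zhang and Lu [5]). *Assume that $A$ and $Q$ are symmetric positive definite and that $B$ has full column rank. The minimum of $\rho(\mathcal H_{(\omega,\tau)})$ over all admissible pairs is*

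$$
r=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}.\tag{2.5}
$$

*It is attained exactly at*

$$
\omega_{\rm opt}=1\pm r,\qquad \tau_{\rm opt}=1+\frac{1\pm\sqrt{1+4\mu_{\max}\mu_{\min}}}{2\sqrt{\mu_{\max}\mu_{\min}}},\tag{2.6}
$$

*where the two signs are independent.*

**Proof.** We have $0\le r<1$. With $s=\frac14(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2$,

$$
\mu_{\min}=s(1-r)^2,\qquad \mu_{\max}=s(1+r)^2.\tag{2.7}
$$

Suppose that $\rho(\mathcal H_{(\omega,\tau)})\le r$. By Lemma 2.1, every root $\lambda$ of $p_{\mu_{\min}}$ or $p_{\mu_{\max}}$ lies in the disc $|\lambda|\le r$. Hence $1-r\le|1-\lambda|\le1+r$, with equality on the left only for $\lambda=r$. Now $p_\mu(1)=\theta\gamma\mu$ is the product of the numbers $1-\lambda$ over the two roots of $p_\mu$. Therefore

$$
1\le\frac{|p_{\mu_{\min}}(1)|}{(1-r)^2}=|\theta\gamma|\,s=\frac{|p_{\mu_{\max}}(1)|}{(1+r)^2}\le1.\tag{2.8}
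$$

Equality holds throughout, which forces $p_{\mu_{\min}}(\lambda)=(\lambda-r)^2$. Evaluating at $\lambda=0$ and $\lambda=1$ gives

$$
1-\theta=r^2,\qquad \theta\gamma s=1.\tag{2.9}
$$

Conversely, if (2.9) holds, then

$$
p_{\mu_j}(\lambda)=\lambda^2-(1+r^2-\mu_j/s)\lambda+r^2,
$$

and $|1+r^2-\mu_j/s|\le2r$ by (2.7). The discriminant is nonpositive, so the two roots are complex conjugates, possibly equal, with product $r^2$. Both have modulus $r$. The only other possible eigenvalue in (2.3) is $1-\theta=r^2\le r$. Thus the spectral radius equals $r$ when (2.9) holds, and exceeds $r$ otherwise.

It remains to solve (2.9). By (2.2) and $s(1-r^2)=\sqrt{\mu_{\max}\mu_{\min}}$, it is equivalent to

$$
(\omega-1)^2=r^2,\qquad (\tau-1)-\frac1{\tau-1}=\frac1{\sqrt{\mu_{\max}\mu_{\min}}}.
$$

The solutions are the pairs (2.6). They are admissible, because $r<1$ and neither $\tau=0$ nor $\tau=1$ solves the second equation. $\square$

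**Remark 2.3.** In [5] the minimum is taken over the parameters for which the method converges. Since $r<1$, that problem has the same minimum and minimizers as the one in Theorem 2.2. The proof above also covers $\mu_{\min}=\mu_{\max}$, which [5] treats separately.

**Remark 2.4.** In the copy of [5] used for this note, some radical signs in (2.32) and (2.33) are misplaced. Formulas (2.5) and (2.6) are the intended ones. They result from solving equations (2.24) and (2.25) of [5] at the optimum found there, and (2.5) is the GSOR factor referred to in [5, Remark 2.6].

**Remark 2.5.** The matrix $Y(\gamma)X(\theta)$ is the iteration matrix of the GSOR method [3],

$$
x^{(k+1)}=(1-\theta)x^{(k)}+\theta A^{-1}(b-By^{(k)}),\qquad y^{(k+1)}=y^{(k)}+\gamma Q^{-1}(B^Tx^{(k+1)}-q).
$$

So GSSOR at any admissible pair $(\omega,\tau)$ has the same characteristic polynomial as GSOR at $(\theta,\gamma)$. Apart from its last paragraph, the proof of Theorem 2.2 works for arbitrary real $\theta$ and $\gamma$. Under the same assumptions on $A$, $B$ and $Q$, it therefore also recovers the optimal GSOR factor $r$, attained at $\theta=1-r^2$ and $\gamma=1/\sqrt{\mu_{\max}\mu_{\min}}$. This explains the agreement of the two optimal factors, which [5] reports as accidental. Equivalences of this kind are studied in [6,9], and no priority is claimed for this one.

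## 3. A numerical example

The following illustration is in exact arithmetic and is not part of the proof.

**Example 3.1.** Take

$$
A=I_3,\qquad B=\begin{pmatrix}1&0\\0&2\\0&0\end{pmatrix},\qquad Q=3I_2.
$$

Then $\mu_{\min}=1/3$ and $\mu_{\max}=4/3$. Theorem 2.2 gives $r=1/3$, $\omega_{\rm opt}\in\{2/3,\,4/3\}$ and $\tau_{\rm opt}\in\{1/2,\,3\}$. Choose $\omega=2/3$ and either value of $\tau_{\rm opt}$, and order the unknowns as $x_1,y_1,x_2,y_2,x_3$. By (2.4), the iteration matrix is

$$
\begin{pmatrix}0&-2/3\\ 1/6&2/3\end{pmatrix}\oplus\begin{pmatrix}-1/3&0\\ 1/3&-1/3\end{pmatrix}\oplus\begin{pmatrix}1/9\end{pmatrix}.
$$

The first block has the double eigenvalue $1/3$ and the second has the double eigenvalue $-1/3$, as equality in (2.8) requires. The spectral radius is $1/3$.
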